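\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Mh}[1]{\widehat{\mathcal{M}}^{(#1)}_{j_0}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bbt}{\widetilde{\boldsymbol{\beta}}}
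\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bth}{\boldsymbol{\vartheta}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Aff}{Aff}

\title{Efficient Robust Inference via Recursive Online-Score Estimation with Skewed Errors and Screened Models of Any Sublinear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies confidence intervals for one coefficient of a high-dimensional linear model with heavy-tailed noise, after variable screening. \citet{ZX} proved that a robust recursive online-score estimator is asymptotically normal when the noise is symmetric, the loss is smooth and the screened models have size $O(n^{1/3})$, under further conditions on the dimension and the initial estimator. We construct a modified estimator that gives intervals of the same first-order length whenever the screened models have size $o(n)$. No logarithmic factor is lost and the other rate conditions disappear. The noise may be skewed and need not have moments, and the loss may be nonconvex or nonsmooth. With a data-driven loss, the estimator attains the full Fisher information of the unknown noise density. We also prove that the condition $o(n)$ cannot be relaxed by any estimator. The method evaluates a smoothed score at a complex-valued combination of two independent initial fits.
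\end{abstract}

\section{Introduction}

Inference on a single coefficient of a high-dimensional regression is usually based on a debiased estimator or a decorrelated score \citep{ZZ,vdG,NL}. Versions for heavy-tailed noise were given by \citet{BCK} and \citet{ZKL}, among others. These methods need the number of nonzero coefficients to be small compared with $\sqrt n$, and in general such a restriction is unavoidable \citep{CG}.

A second line of work assumes that a screening rule retains all relevant variables. Recursive online-score estimation (ROSE), due to \citet{Shi}, screens on the first $t$ observations and evaluates the score at observation $t+1$. \citet{ZX} carried this scheme over to robust, possibly nonconvex losses. Let $\kappa_n$ bound the size of the screened models, let $p$ be the number of covariates, and let $\eta_n$ be the $\ell_2$ error of the initial estimator. Their main result, Theorem 2, gives asymptotic normality for symmetric noise, bounded covariates and a three times differentiable loss, provided that
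\begin{equation}\label{old}
\kappa_n^3=O(n),\qquad \kappa_n^{5/2}\log p=O(n/\log^2n),\qquad \sqrt n\,\eta_n^2\to0,\qquad \eta_n\sqrt{\kappa_n\log p}\to0 .
\end{equation}

These conditions leave two gaps. Screening rules commonly keep about $n/\log n$ variables \citep{FL}, far more than \eqref{old} allows. Also, the riboflavin data that motivate \citet{ZX} have skewed residuals, whereas their theory assumes symmetry.

A simple example shows how the two gaps interact. Let the covariate of interest $D$ be a random sign, and let the other covariates be $\bW=(1+D/2)\boldsymbol{\xi}$, with $\boldsymbol{\xi}$ an independent standard normal vector. Then $D$ is uncorrelated with $\bW$. For noise $\varepsilon$ and a smooth loss $\ell$, put $h(z)=\E\ell'(\varepsilon+z)$. If the nuisance coefficients are off by $\bdel$, the decorrelated score has mean
\[
\E\{D\,\ell'(\varepsilon-\bW^T\bdel)\}=\tfrac12h''(0)\|\bdel\|_2^2+o(\|\bdel\|_2^2).
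\]
For skewed noise, $h''(0)$ is in general nonzero. Fitting $\kappa_n$ coefficients gives $\|\bdel\|_2^2$ of order $\kappa_n/n$, so this bias dominates once $\kappa_n\gg\sqrt n$.

The difficulty is thus present even for a known model of dimension $d$. The classical expansions of M-estimators require $d$ to be polynomially smaller than $n$ \citep{Huber,Portnoy,Mammen}. The jackknife guarantee of \citet{Lin} reaches $d\approx n^{2/3}$, and iterated bias correction of smooth functionals reaches $d\le n^{\alpha}$ for $\alpha<1$ \citep{Kol}. Recently, \citet{CK} reached $d\log^2n=o(n)$ for analytic functionals of a mean, including least squares coefficients. Results with $d$ proportional to $n$ use more structure. \citet{EK} and \citet{BSZ} treat convex losses with Gaussian or elliptical designs. \citet{LBE} treat strongly convex losses and light-tailed errors; they center the estimator at its own mean and use symmetry to show that it is unbiased.

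In this paper we close both gaps. We consider $n$ independent observations from
\begin{equation}\label{model}
Y=\bX^T\bbeta_0+\varepsilon,\qquad \bbeta_0\in\mathbb R^p,
\end{equation}
with $\varepsilon$ independent of $\bX$, and construct a confidence interval (CI) for $\beta_{0,j_0}$. We keep the sure screening and sub-Gaussian design assumptions of \citet{ZX} and modify their estimator. Our contributions are the following.
\begin{enumerate}
\item Theorem \ref{thm:main} replaces all of \eqref{old} by $\kappa_n=o(n)$, at no first-order cost in length. It also removes the symmetry of the noise, the smoothness of the loss, and the bounds on $\|\bX\|_\infty$ and $\|\bbeta_0\|_2$.
\item Theorem \ref{thm:adapt} shows that a data-driven loss attains the Fisher information of the unknown noise density under the same condition.
\item Theorem \ref{thm:lower} shows that no estimator satisfies these conclusions when $\kappa_n$ is proportional to $n$.
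\end{enumerate}
To our knowledge the results are new even without screening. In that case they show that adaptive estimation of a regression slope, in the sense of \citet{Bickel}, is possible for all well-conditioned sub-Gaussian designs exactly when $p=o(n)$.

Our approach draws on several earlier ideas. The recursive score and its normalization are those of \citet{Shi}. Evaluating an entire function at a complex argument is the device of \citet{Stef} for canceling Gaussian measurement error; see also \citet{NS}. Symmetrizing noise by differencing is standard \citep[e.g.,][]{PJL}, and our leave-one-out expansion is in the style of \citet{EK}. Symmetry and a Poincar\'e inequality are known to make typical projections of a random vector very nearly Gaussian \citep{BCG}, and iterated Poincar\'e inequalities appear in higher-order concentration \citep{BGS}. The new step is Proposition \ref{prop:bias}. It shows that two non-Gaussian initial fits control the bias of all orders at once, so no correction of growing order is needed.

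Section 2.1 describes the procedure, Section 2.2 studies the initial estimator, and Section 2.3 states the main theorems. Section 3 concludes. All proofs are in the appendix.

\section{Methodology}

We first fix notation. Let $\mathbb I_{j_0}=\{1,\dots,p\}\setminus\{j_0\}$ and $\cM_{j_0}=\{j\ne j_0:\beta_{0,j}\ne0\}$. We write $\|\cdot\|_2$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Euclidean norm of an array, and $\|Z\|_{\psi_2}=\inf\{c>0:\E\exp(Z^2/c^2)\le2\}$. The imaginary unit is $\ii$, and $\bx^T\bz$ involves no conjugation. Vectors indexed by $S\subseteq\{1,\dots,p\}$ are padded with zeros when needed. For a possibly random function $\phi$, we write $P\phi$ for its expectation over a fresh copy of $(\bX,\varepsilon)$ with $\phi$ held fixed, and $\|\phi\|_{P,q}=(P|\phi|^q)^{1/q}$.

The procedure has a switch $\chi\in\{0,1\}$. The default $\chi=1$ allows arbitrary noise, into which any intercept is absorbed. The choice $\chi=0$ is for noise known to be symmetric about zero, as in \citet{ZX}. For $\cM\subseteq\mathbb I_{j_0}$, let $\bW_\cM$ be $\bX_\cM$, with the constant $1$ appended if $\chi=1$. Let $\bom_\cM$ be the population least squares coefficient of $X_{j_0}$ on $\bW_\cM$, and define
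\[
Z_\cM=X_{j_0}-\bom_\cM^T\bW_\cM,\qquad \sigma_\cM^2=\E Z_\cM^2,\qquad w_\cM(\bX)=Z_\cM/\sigma_\cM .
\]

\subsection{Estimation and inference}

Let $g=\ell'$ be the bounded derivative of a robust loss, and let $\varphi_\tau$ be the $N(0,\tau^2)$ density. The smoothed score
\[
g_\tau(z)=\int_{\mathbb R}g(y)\varphi_\tau(z-y)\,dy,\qquad z\in\mathbb C,
\]
is an entire function. Its real part is a one-dimensional integral: with $\xi\sim N(0,1)$,
\[
\re g_\tau(x+\ii y)=e^{y^2/(2\tau^2)}\,\E\{g(x+\tau\xi)\cos(y\xi/\tau)\}.
\]
Put $k=\max(\kappa_n+2,\sqrt n)$. We choose an integer $m$ and a bandwidth $\tau\in(0,1]$ such that
\begin{equation}\label{tune}
m=o(n),\qquad\tau\to0,\qquad R_n:=\frac{\sqrt{nk}}{\tau^6m}\to0 .
\end{equation}
This is possible whenever $\kappa_n=o(n)$. For example, $m=\lceil n(k/n)^{1/4}\rceil$ and $\tau=(k/n)^{1/48}$ give $R_n\le(k/n)^{1/8}$. The procedure has five steps.

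\medskip
\textbf{Step 1.} Choose a positive integer $s_n=o(n)$. Divide the last $12m$ observations into blocks $\cA_1,\dots,\cA_6$ of size $2m$, and let $\Pn_l$ denote the average over $\cA_l$. Put $\cT=\{s_n,\dots,n-12m-1\}$ and $N=|\cT|$, so that $N/n\to1$.

\textbf{Step 2.} For $t\in\cT$, apply a screening rule to the first $t$ observations to obtain $\Mh t\subseteq\mathbb I_{j_0}$. Below, a subscript $t$ in place of $\cM$ means that $\cM=\Mh t$.

\textbf{Step 3.} For a model $\cM$, let $S=\cM\cup\{j_0\}$. Number the observations of $\cA_l$ from $1$ to $2m$ and compute the pseudo-Huber fit
\begin{equation}\label{fit}
\bb^{(l)}_\cM=\arg\min_{\bb\in\mathbb R^S}\sum_{j=1}^m\rho\big(Y_{2j-1}-\chi Y_{2j}-(\bX_{2j-1}-\chi\bX_{2j})^T\bb\big),\qquad\rho(u)=\sqrt{1+u^2}.
\end{equation}
The initial estimator is the complex vector
\[
\bbt_\cM=\frac{1+\ii}2\,\bb^{(1)}_\cM+\frac{1-\ii}2\,\bb^{(2)}_\cM .
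\]

\textbf{Step 4.} Let $\widehat\bom_\cM$ be the least squares coefficient of $X_{j_0}$ on $\bW_\cM$ in $\cA_3$. Put
\[
\widehat Z_\cM=X_{j_0}-\widehat\bom_\cM^T\bW_\cM-\chi\,\Pn_4(X_{j_0}-\widehat\bom_\cM^T\bW_\cM),\qquad
\hat\sigma_\cM^2=\Pn_4\widehat Z_\cM^2,\qquad\hat w_\cM(\bX)=\widehat Z_\cM/\hat\sigma_\cM .
\]
With the residual $\hat\varepsilon=Y-\bX^T\re\bbt_{s_n}$, put
\[
\hat\mu=\chi\,\Pn_4g_\tau(\hat\varepsilon),\qquad\hat a=\Pn_4g_\tau'(\hat\varepsilon),\qquad\hat v=\Pn_4\{g_\tau(\hat\varepsilon)^2\}-\hat\mu^2 .
\]

\textbf{Step 5.} Let $\hat\beta_{j_0}$ be the root of the linearized online score
\[
\Psi_n(b)=\sum_{t\in\cT}\Big[\hat w_t(\bX_{t+1})\big\{\re g_\tau(Y_{t+1}-\bX_{t+1}^T\bbt_t)-\hat\mu\big\}-\hat a\hat\sigma_t\big(b-\re\widetilde\beta_{t,j_0}\big)\Big].
\]
With $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, the CI of level $1-\alpha$ is
\[
\hat\beta_{j_0}\pm\frac{z_{\alpha/2}}{\sqrt n\,\widehat\Gamma_n},\qquad
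\widehat\Gamma_n=\frac{|\hat a|}{\sqrt{\hat v\,nN}}\sum_{t\in\cT}\hat\sigma_t .
\]

A quantity that is undefined, because of a singular design or a division by zero, may be given any value. Under our assumptions this happens with probability tending to zero. The program \eqref{fit} is smooth and convex, and $\Psi_n$ is affine in $b$. Hence no nonconvex problem is solved, even if $\ell$ is nonconvex.

The blocks $\cA_5$ and $\cA_6$ are needed only when the loss is learned from the data. For this we use score matching \citep{Cox}, which \citet{Feng} applied to regression in fixed dimension. Let $\mathcal C_n$ be the set of continuous functions that are linear between consecutive points of $\tau\mathbb Z$, vanish outside $[-1/\tau,1/\tau]$, are bounded in absolute value by $1/\tau$, and are odd if $\chi=0$. With $\check\varepsilon=Y-\bX^T\bb^{(5)}_{s_n}$, choose
\begin{equation}\label{match}
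\hat g\in\arg\min_{g\in\mathcal C_n}\Pn_6\{g_\tau(\check\varepsilon)^2-2g_\tau'(\check\varepsilon)\}.
\end{equation}
This is a finite-dimensional convex quadratic program. The \emph{adaptive procedure} uses $g=\hat g$ in Steps 4 and 5.

\subsection{Initial estimator}

\subsubsection{Landscape and stability analysis}

The dimension $p$, the vector $\bbeta_0$ and the law of $\bX$ may change with $n$, subject to the following conditions with fixed constants $c_0,\gamma>0$.

\medskip
\textbf{Assumption 1.}

(a) The noise $\varepsilon$ is independent of $\bX$, and its law $F$ does not depend on $n$.

(b) $\|\bX^T\bu\|_{\psi_2}\le c_0\|\bu\|_2$ for all $\bu\in\mathbb R^p$.

(c) If $\chi=1$, then $\Cov(\bX)\succeq\gamma\mathbf I$. If $\chi=0$, then $\E\bX\bX^T\succeq\gamma\mathbf I$ and $F$ is symmetric about zero.
\medskip

For $\chi=1$, the law $F$ is arbitrary. Conditions (b) and (c) require neither independent coordinates nor a sparse precision matrix. From now on, $c$ and $C$ denote positive constants that depend only on $(c_0,\gamma,F)$.

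\begin{proposition}\label{prop:init}
Suppose that Assumption 1 and \eqref{tune} hold. There is a constant $C_1\ge1$, depending only on $(c_0,\gamma,F)$, such that the following holds for large $n$ with $r=C_1\sqrt{k/m}$. For every nonrandom $\cM\subseteq\mathbb I_{j_0}$ with $|\cM|\le\kappa_n$, there is a random vector $\bzeta=\bzeta_\cM\in\mathbb C^S$, determined by the covariates and errors in $\cA_1\cup\cA_2$, with these properties.

(a) If $\cM\supseteq\cM_{j_0}$, then with probability at least $1-Cme^{-k}$ the fits \eqref{fit} are unique, lie within distance $r$ of $\bbeta_0$, and satisfy $\bbt_\cM-\bbeta_0=\bzeta$.

(b) We have $\|\bzeta\|_2\le r$, and $\ii\bzeta$ has the same law as $\bzeta$.

(c) Let $G$ be an array-valued map, holomorphic near $\{\bz\in\mathbb C^S:\|\bz\|_2\le r\}$. Let $[G]$ be the supremum of $\|\partial_{\bu}\partial_{\bu'}G(\bz)\|_F$ over this ball and over real unit vectors $\bu,\bu'$. Then
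\begin{equation}\label{poinc}
\E\|G(\bzeta)-\E G(\bzeta)\|_F^2\le\frac Cm\,\E\|\nabla G(\bzeta)\|_F^2+\frac{Ck^2}{m^3}[G]^2 .
\end{equation}
\end{proposition}

Part (b) is the reason for the complex combination. It gives
\begin{equation}\label{three}
\E(\bx^T\bzeta)=\E(\bx^T\bzeta)^2=\E(\bx^T\bzeta)^3=0\qquad\text{for every fixed }\bx .
\end{equation}
Part (c) is a Poincar\'e inequality with a small remainder. It holds although the data themselves may be discrete or heavy-tailed.

\subsubsection{Bias guarantee}

Write $\mu_\tau=\int g_\tau\,dF$, $a_\tau=\int g_\tau'\,dF$ and $v_\tau=\int g_\tau^2\,dF-\mu_\tau^2$. The next result bounds the whole nonlinear part of the population score.

\begin{proposition}\label{prop:bias}
In the setting of Proposition \ref{prop:init}, let $g$ be a nonrandom measurable function with $|g|\le B$, and let $w$ be a nonrandom real function of $\bX_S$ with $\|w\|_{P,8}<\infty$. Define
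\[
Q(\bz)=P\big[w\,\{g_\tau(\varepsilon-\bX_S^T\bz)-\mu_\tau+a_\tau\bX_S^T\bz\}\big].
\]
Then, for large $n$,
\[
\{\E|Q(\bzeta)|^2\}^{1/2}\le CB\tau^{-5}\|w\|_{P,8}\,\frac{\sqrt k}m .
\]
\end{proposition}

For a real initial estimator of the same accuracy, the example of Section 1 shows that this term can have order $k/m$. Proposition \ref{prop:bias} replaces $k$ by $\sqrt k$. This is what permits $k=o(n)$ in place of $k=o(\sqrt n)$.

\subsection{Asymptotic analysis}

The remaining conditions concern the screening rule and the loss.

\medskip
\textbf{Assumption 2.}

(a) We have $|\Mh t|\le\kappa_n$ for all $t\in\cT$, where $\kappa_n=o(n)$, and
\[
\Pr\big(\cM_{j_0}\subseteq\Mh t\text{ for all }t\in\cT\big)\to1 .
\]

(b) The function $g$ is fixed, bounded, measurable, continuous at $F$-almost every point, and odd if $\chi=0$. The function $h(z)=\E g(\varepsilon+z)$ is differentiable at zero. Moreover, $a=h'(0)\ne0$ and $v=\Var g(\varepsilon)>0$.
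\medskip

Condition (a) is the sure screening property. It follows by a union bound from Assumption 2(a) of \citet{ZX}, because a failure probability $O(t^{-\alpha_0})$ at sample size $t$, with $\alpha_0>1$, sums to $o(1)$ over $t\ge s_n\to\infty$. When $p=o(n)$, it holds with $\Mh t=\mathbb I_{j_0}$ and no sparsity. Condition (b) admits the Tukey, Cauchy, Huber and pseudo-Huber losses. It also admits the absolute loss when $F'(0)>0$.

Let $\bar\sigma_n=N^{-1}\sum_{t\in\cT}\sigma_t$. This quantity is bounded away from zero and infinity.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1 and 2 hold, and choose $m$ and $\tau$ as in \eqref{tune}. Then
\[
\sqrt n\,\widehat\Gamma_n(\hat\beta_{j_0}-\beta_{0,j_0})\stackrel d\to N(0,1),\qquad
\widehat\Gamma_n=\frac{|a|}{\sqrt v}\,\bar\sigma_n+o_P(1).
\]
\end{theorem}

To compare this with Theorem 2 of \citet{ZX}, we read their noise as independent of the covariates with a fixed law, as their definition of $h$ presupposes. Their hypotheses then imply ours with $\chi=0$ and $g=\ell'$; the condition $v>0$ is implicit in their normalization. Their $\sigma^2_{\cM,j_0}$ equals $v\sigma_\cM^2$, so each summand of their normalizing factor has population value $|a|v^{-1/2}\sigma_t$ up to sign. Theorem \ref{thm:main} therefore delivers the same first-order length with none of the conditions \eqref{old}. The dimension $p$ enters only through the screening rule.

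The next theorem optimizes the factor $|a|/\sqrt v$. We say that $F$ has finite Fisher information if it has an absolutely continuous density $f$ with $I(f)=\int_{\{f>0\}}f'^2/f<\infty$.

\begin{theorem}\label{thm:adapt}
Suppose that Assumptions 1 and 2(a) hold and that $F$ has finite Fisher information. Choose $m$ and $\tau$ as in \eqref{tune}. Then the adaptive procedure satisfies
\[
\sqrt n\,\widehat\Gamma_n(\hat\beta_{j_0}-\beta_{0,j_0})\stackrel d\to N(0,1),\qquad
\widehat\Gamma_n=\sqrt{I(f)}\,\bar\sigma_n+o_P(1).
\]
\end{theorem}

The tuning does not depend on $f$. If $\Mh t=\cM_{j_0}$ for all but $o_P(n)$ values of $t$, the asymptotic variance is $\{nI(f)\sigma^2_{\cM_{j_0}}\}^{-1}$. This is the information bound of an oracle who knows the support and the noise density (up to location when $\chi=1$). If $p=o(n)$, $\chi=1$ and no screening is done, the asymptotic variance is $[\Cov(\bX)^{-1}]_{j_0j_0}/\{nI(f)\}$ for every $\bbeta_0\in\mathbb R^p$.

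Finally, we show that the growth condition is sharp.

\begin{theorem}\label{thm:lower}
In model \eqref{model}, let $\bX\sim N(\mathbf0,\mathbf I_p)$ with $p/n\to\nu\in[0,1)$, and let $F$ be any fixed law with finite Fisher information. Let $T_n$ be estimators, possibly depending on $F$. Suppose that for some $V>0$ we have $\sqrt n(T_n-\beta_{0,j_0})\stackrel d\to N(0,V)$ along every sequence $\bbeta_0\in\mathbb R^p$. Then
\[
V\ge\frac1{(1-\nu)I(f)} .
\]
\end{theorem}

In this model the rule $\Mh t=\mathbb I_{j_0}$ never fails, with $\kappa_n=p-1$ and $\bar\sigma_n=1$. The conclusion of Theorem \ref{thm:adapt} would give $V=1/I(f)$, which is impossible when $\nu>0$. The same applies to Theorem \ref{thm:main}: for standard Cauchy noise and $g(u)=2u/(1+u^2)$, we have $a^2/v=I(f)$. The proof also works along subsequences. Hence neither theorem extends, for any estimator, to a sequence $\kappa_n$ that is not $o(n)$.

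\section{Conclusion}

Under sure screening, $\kappa_n=o(n)$ is the exact growth condition for robust online-score inference with the classical variance. This remains so for skewed noise without moments, for nonconvex or nonsmooth losses, and for adaptation to the noise density. The gain comes from a complex initial estimator, and we do not claim it for the unmodified ROSE estimator. Our results rely on sure screening and on independence between the noise and the covariates. They are asymptotic: the block sizes and the exponents in \eqref{tune} were chosen to keep the proofs short, and we have not studied finite-sample performance.

\appendix
\section{Proofs}

Throughout, $n$ is large. By \eqref{tune}, $\sqrt{k/m}\le\tau^6R_n$, so $r=o(\tau^6)$. Since $k\ge\sqrt n$, the quantity $e^{-k}$ is smaller than any fixed power of $1/n$.

\subsection{Preliminaries}

We use three standard facts.

\textbf{(F1)} Let $\bV_1,\dots,\bV_m$ be i.i.d.\ vectors of dimension at most $k\le m$, with $\|\bV_1^T\bu\|_{\psi_2}\le C\|\bu\|_2$ for all $\bu$. Each of the bounds
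\begin{gather*}
\|\bV_1\|_2\le C'\sqrt k,\qquad\Big\|\frac1m\sum_j\bV_j-\E\bV_1\Big\|_2\le C'\sqrt{k/m},\\
\Big\|\frac1m\sum_j\bV_j\bV_j^T-\E\bV_1\bV_1^T\Big\|_2\le C'\sqrt{k/m}
\end{gather*}
holds with probability at least $1-2e^{-k}$. These follow from the Hoeffding and Bernstein inequalities on a net of the sphere \citep[Chapter 4]{Ver}.

\textbf{(F2)} For $m$ i.i.d.\ points and a class of sets of VC dimension at most $Ck$, all empirical frequencies are within $C'\sqrt{k/m}$ of their probabilities, with probability at least $1-e^{-k}$. This is Theorem 8.3.23 of \citet{Ver} together with the bounded differences inequality.

\textbf{(F3)} If $T$ is a square integrable function of independent variables, and $T_j$ is a square integrable function of all but the $j$th, then $\Var T\le\sum_j\E|T-T_j|^2$ \citep[Theorem 3.1]{BLM}. Summing over real coordinates extends this Efron--Stein inequality to complex arrays.

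We also need two elementary bounds. Since $|\varphi_\tau(x+\ii y)|=\varphi_\tau(x)e^{y^2/(2\tau^2)}$, the bound $|g|\le B$ gives $|g_\tau(x+\ii y)|\le Be^{y^2/(2\tau^2)}$. Cauchy's estimate on a disc of radius $\tau$ then yields
\begin{equation}\label{cauchy}
|g_\tau^{(j)}(z)|\le e\,j!\,B\tau^{-j}\exp\{(\im z)^2/\tau^2\},\qquad j\ge0 .
\end{equation}
Next, $|\bX^T\bz|^2=(\bX^T\re\bz)^2+(\bX^T\im\bz)^2$ and $8c_0r\le\tau$. Assumption 1(b) and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{expmom}
P\exp(8|\bX^T\bz|^2/\tau^2)\le2\qquad\text{for all complex }\bz\text{ with }\|\bz\|_2\le2r .
\end{equation}

\subsection{Proof of Proposition \ref{prop:init}}

Fix a block, and put $\bU_j=(\bX_{2j-1}-\chi\bX_{2j})_S$ and $e_j=\varepsilon_{2j-1}-\chi\varepsilon_{2j}$. The pairs $(\bU_j,e_j)$, $j\le m$, are i.i.d. For either value of $\chi$, the variable $e_j$ is symmetric and independent of $\bU_j$. Also $\E\bU_j\bU_j^T\succeq\gamma\mathbf I$ and $\|\bU_j^T\bu\|_{\psi_2}\le2c_0\|\bu\|_2$. The first three derivatives of $\rho$ are bounded by one in absolute value, and $\rho''(u)$ is positive and decreasing in $|u|$. For $\bz\in\mathbb R^S$, define
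\[
L(\bz)=\sum_{j=1}^m\rho(e_j-\bU_j^T\bz),\qquad L_-(\bz)=\sum_{j=2}^m\rho(e_j-\bU_j^T\bz).
\]

\emph{The landscape.} Let $\cE_+$ be the event that
\begin{gather}
\max_j\|\bU_j\|_2^2\le Ck,\qquad\Big\|\sum_j\bU_j\bU_j^T\Big\|_2\le Cm,\qquad\|\nabla L(\mathbf0)\|_2\le C\sqrt{km},\label{E1}\\
\nabla^2L(\bz)\succeq cm\mathbf I\quad\text{for all }\|\bz\|_2\le1.\label{E2}
\end{gather}
Define $\cE_-$ in the same way, using $L_-$ and the indices $j\ge2$. Since $\E\bU_j\rho'(e_j)=\mathbf0$, (F1) shows that \eqref{E1} fails with probability at most $Cme^{-k}$.

For \eqref{E2}, the Paley--Zygmund inequality gives a constant $\pi_0>0$ with $\Pr\{(\bU_1^T\bu)^2\ge\gamma/2\}\ge4\pi_0$ for all unit $\bu$. Choose a constant $T_0$ with $\Pr(|e_1-\bU_1^T\bz|>T_0)\le2\pi_0$ for all $\|\bz\|_2\le1$. Each set
\[
\{(\bU,e):(\bU^T\bu)^2\ge\gamma/2,\ |e-\bU^T\bz|\le T_0\}
\]
then has probability at least $2\pi_0$. These sets are built from four half-spaces, so their VC dimension is at most $Ck$. By (F2), with probability at least $1-e^{-k}$ each of them contains at least $\pi_0m$ of the pairs. In that case $\bu^T\nabla^2L(\bz)\bu\ge\pi_0m\rho''(T_0)\gamma/2$. The same argument applies to $L_-$. Thus $\cE=\cE_+\cap\cE_-$ satisfies $\Pr(\cE^c)\le Cme^{-k}\le m^{-5}$.

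On $\cE_+$ we have $L(\bz)-L(\mathbf0)\ge cm\|\bz\|_2^2/2-C\sqrt{km}\|\bz\|_2$ in the unit ball. This is positive on the sphere of radius $r$ if $C_1$ is large. By convexity and \eqref{E2}, $L$ has a unique minimizer, of norm at most $r$. The same holds for $L_-$ on $\cE_-$.

\emph{Parts (a) and (b).} Let $\bdel$ be the minimizer of $L$ if it is unique and has norm at most $r$, and let $\bdel=\mathbf0$ otherwise. Define $\bdel_-$ from $L_-$ in the same way. Changing the signs of all the $e_j$ changes $\bdel$ to $-\bdel$, so $\bdel$ has a symmetric law. Let $\bdel_1,\bdel_2$ be the independent copies obtained from $\cA_1,\cA_2$, and set
\[
\bzeta=\frac{1+\ii}2\bdel_1+\frac{1-\ii}2\bdel_2 .
\]
If $\cM\supseteq\cM_{j_0}$, the objective in \eqref{fit} is $L(\bb-\bbeta_0)$, which proves (a). We have $\|\bzeta\|_2^2=(\|\bdel_1\|_2^2+\|\bdel_2\|_2^2)/2\le r^2$. Replacing $(\bdel_1,\bdel_2)$ by $(\bdel_2,-\bdel_1)$ preserves the law and turns $\bzeta$ into $\ii\bzeta$. This proves (b).

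\emph{Leaving one pair out.} On $\cE_-$, put $\mathbf A=\nabla^2L_-(\bdel_-)\succeq cm\mathbf I$ and $\by=\mathbf A^{-1}\bU_1$. On $\cE$,
\[
\nabla L_-(\bdel_-)=\mathbf0,\qquad\nabla L_-(\bdel)=\lambda\bU_1,\qquad\lambda=\rho'(e_1-\bU_1^T\bdel)\in[-1,1].
\]
Strong convexity gives $\|\bdel-\bdel_-\|_2+\|\by\|_2\le C\sqrt k/m$ on $\cE$. In particular, $\bdel_-+\lambda\by$ is in the unit ball. By Taylor's formula,
\[
\nabla L_-(\bdel_-+\lambda\by)=\lambda\bU_1+\sum_{j\ge2}\theta_j\bU_j,\qquad|\theta_j|\le(\bU_j^T\by)^2 .
\]
By \eqref{E1}, $\|\sum_j\theta_j\bU_j\|_2^2\le Cm\sum_j\theta_j^2$. A second use of strong convexity gives
\begin{equation}\label{loo}
\|\bdel-\bdel_--\lambda\by\|_2^2\le\frac Cm\sum_{j\ge2}(\bU_j^T\mathbf A^{-1}\bU_1)^4\qquad\text{on }\cE .
\end{equation}
Let $\E_1$ denote expectation over the first pair alone. On $\cE_-$,
\[
\E_1(\bU_j^T\mathbf A^{-1}\bU_1)^4\le C\|\mathbf A^{-1}\bU_j\|_2^4\le Ck^2/m^4 .
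\]
So on $\cE_-$ the right side of \eqref{loo} has $\E_1$-expectation at most $Ck^2/m^4\le C/m^2$.

\emph{Part (c).} Let $\Phi$ be an array-valued $C^2$ map near the real ball of radius $r$, and define $[\Phi]$ on that ball as in the statement. On $\cE$,
\[
\|\Phi(\bdel)-\Phi(\bdel_-)\|_F\le\|\nabla\Phi(\bdel_-)\by\|_F+\|\nabla\Phi(\bdel_-)\|_F\|\bdel-\bdel_--\lambda\by\|_2+C[\Phi]k/m^2 .
\]
On $\cE_-$ we have $\E_1\|\nabla\Phi(\bdel_-)\by\|_F^2\le Cm^{-2}\|\nabla\Phi(\bdel_-)\|_F^2$, because $\E_1\by\by^T\preceq Cm^{-2}\mathbf I$. Hence
\begin{equation}\label{good}
\E\{\|\Phi(\bdel)-\Phi(\bdel_-)\|_F^2\,1_\cE\}\le\frac C{m^2}\E\|\nabla\Phi(\bdel_-)\|_F^2+\frac{Ck^2}{m^4}[\Phi]^2 .
\end{equation}
The map $\nabla\Phi$ is Lipschitz for $\|\cdot\|_F$ with constant $\sqrt k\,[\Phi]$, and $\E\|\bdel-\bdel_-\|_2^2\le Ck/m^2$. Therefore
\begin{align*}
\E\|\nabla\Phi(\bdel_-)\|_F^2&\le2\E\|\nabla\Phi(\bdel)\|_F^2+Ck^2m^{-2}[\Phi]^2,\\
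\sup_{\|\bz\|_2\le r}\|\nabla\Phi(\bz)\|_F^2&\le2\E\|\nabla\Phi(\bdel)\|_F^2+Ck[\Phi]^2 .
\end{align*}
The first bound lets us replace $\bdel_-$ by $\bdel$ on the right of \eqref{good}. The second, with $\Pr(\cE^c)\le m^{-5}$, lets us remove $1_\cE$ on the left. Since $\bdel$ is a symmetric function of the $m$ pairs, (F3) gives
\[
\E\|\Phi(\bdel)-\E\Phi(\bdel)\|_F^2\le m\,\E\|\Phi(\bdel)-\Phi(\bdel_-)\|_F^2\le\frac Cm\E\|\nabla\Phi(\bdel)\|_F^2+\frac{Ck^2}{m^3}[\Phi]^2 .
\]
By (F3) again, the variance of $G(\bzeta)$ is at most the sum of its expected conditional variances given $\bdel_2$ and given $\bdel_1$. Apply the last inequality to each. The chain rule contributes only the factors $(1\pm\ii)/2$, and \eqref{poinc} follows.\qed

\subsection{Proof of Proposition \ref{prop:bias}}

Normalize $\|w\|_{P,8}=1$, and write $\bx=\bX_S$ and $\Lambda=B\tau^{-5}$. In this proof $\E$ integrates over $\bzeta$ alone.

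\emph{A tensor bound.} For any complex function $\phi$ of $\bx$,
\begin{equation}\label{tensor}
\|P(\phi\,\bx)\|_2^2\le C\|\phi\|_{P,2}^2,\qquad\|P(\phi\,\bx^{\otimes j})\|_F^2\le Ck^{j/2}\|\phi\|_{P,2}^2\quad(j=2,3,4).
\end{equation}
The first bound follows by testing against unit vectors. For the second, let $\bx'$ be an independent copy of $\bx$. Then
\[
\|P(\phi\,\bx^{\otimes j})\|_F^2=(P\otimes P)\{\phi(\bx)\overline{\phi(\bx')}(\bx^T\bx')^j\}\le\|\phi\|_{P,2}^2\{(P\otimes P)(\bx^T\bx')^{2j}\}^{1/2}.
\]
By Assumption 1(b), $(P\otimes P)(\bx^T\bx')^{2j}\le CP\|\bx\|_2^{2j}\le Ck^j$.

\emph{The variance.} Let $H(u)=\int g_\tau(y-u)\,dF(y)$. This function is entire, with $H(0)=\mu_\tau$ and $H'(0)=-a_\tau$. By independence of $\varepsilon$ and $\bX$,
\[
Q(\bz)=P[w\{H(\bx^T\bz)-H(0)-H'(0)\bx^T\bz\}].
\]
Put $q(u)=\int_0^1H'(su)\,ds$, so that $H(u)-H(0)=uq(u)$. By \eqref{cauchy},
\begin{equation}\label{Hq}
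|H^{(j+1)}(u)|+|q^{(j)}(u)|\le C\Lambda e^{|u|^2/\tau^2},\qquad0\le j\le4 .
\end{equation}
By \eqref{expmom}, these functions evaluated at $u=\bx^T\bz$ have $\|\cdot\|_{P,8}$ norm at most $C\Lambda$ whenever $\|\bz\|_2\le2r$. All integrands below are thus holomorphic in $\bz$ and bounded in $L^1(P)$ on this ball. By Cauchy's formula and Fubini's theorem, their expectations are holomorphic in its interior and may be differentiated under $P$.

We have $\nabla Q(\bz)=P[w\{H'(\bx^T\bz)-H'(0)\}\bx]$ and $|H'(u)-H'(0)|\le C\Lambda|u|e^{|u|^2/\tau^2}$. H\"older's inequality and \eqref{tensor} give $\|\nabla Q(\bzeta)\|_2\le C\Lambda r$ and $[Q]\le C\Lambda$. By \eqref{poinc},
\begin{equation}\label{varQ}
\E|Q(\bzeta)-\E Q(\bzeta)|^2\le C\Lambda^2(k/m^2+k^2/m^3)\le C\Lambda^2k/m^2 .
\end{equation}

\emph{The mean.} For fixed $\bx$, put $\alpha_j(\bx)=\E q^{(j)}(\bx^T\bzeta)$ for $j=0,1,2$, and
\[
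q_{\bx}(u)=q(u)-\alpha_0(\bx)-\alpha_1(\bx)u-\tfrac12\alpha_2(\bx)u^2 .
\]
Minkowski's inequality gives $\|\alpha_j\|_{P,8}\le C\Lambda$. With $u=\bx^T\bzeta$, the identities \eqref{three} imply
\begin{gather}
\E q_{\bx}(u)=\E q_{\bx}'(u)=\E q_{\bx}''(u)=0,\label{centered}\\
\E\{H(u)-H(0)-H'(0)u\}=\E\{uq(u)\}=\E\{uq_{\bx}(u)\}.\label{meanid}
\end{gather}
Define
\[
G_j(\bz)=P\{w\,q_{\bx}^{(j-1)}(\bx^T\bz)\,\bx^{\otimes j}\},\qquad j=1,\dots,4 .
\]
For $j\le3$ we have $\nabla G_j=G_{j+1}$, and $\E G_j(\bzeta)=0$ by \eqref{centered}. By \eqref{meanid},
\begin{equation}\label{meanQ}
\E Q(\bzeta)=\E\{\bzeta^TG_1(\bzeta)\}.
\end{equation}
For $j\le3$ and real unit vectors $\bu,\bu'$, we can write $\partial_{\bu}\partial_{\bu'}G_j(\bz)=P(\phi\,\bx^{\otimes j})$ with
\[
\phi=w\cdot q_{\bx}^{(j+1)}(\bx^T\bz)\cdot(\bx^T\bu)\cdot(\bx^T\bu').
\]
Here $q_{\bx}''=q''-\alpha_2(\bx)$, and the third and fourth derivatives of $q_{\bx}$ are those of $q$. H\"older's inequality with four factors in $L^8(P)$ gives $\|\phi\|_{P,2}\le C\Lambda$. Thus \eqref{tensor} yields
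\[
[G_1]^2\le C\Lambda^2,\qquad[G_2]^2\le C\Lambda^2k,\qquad[G_3]^2\le C\Lambda^2k^{3/2}.
\]
In the same way, $\|G_4(\bzeta)\|_F^2\le C\Lambda^2k^2$. Now apply \eqref{poinc} to $G_3$, $G_2$ and $G_1$ in turn, using $k\le m$:
\begin{align*}
\E\|G_3(\bzeta)\|_F^2&\le C\Lambda^2(k^2/m+k^{7/2}/m^3)\le C\Lambda^2k^2/m,\\
\E\|G_2(\bzeta)\|_F^2&\le C\Lambda^2(k^2/m^2+k^3/m^3)\le C\Lambda^2k^2/m^2,\\
\E\|G_1(\bzeta)\|_F^2&\le C\Lambda^2k^2/m^3 .
\end{align*}
By \eqref{meanQ} and $\|\bzeta\|_2\le r$, we get $|\E Q(\bzeta)|\le C\Lambda k^{3/2}/m^2\le C\Lambda\sqrt k/m$. Together with \eqref{varQ}, this proves the proposition.\qed

\subsection{Expansion of the online score}

\begin{lemma}\label{lem:exp}
Suppose that Assumptions 1 and 2(a) and \eqref{tune} hold. Let $g$ satisfy $|g|\le1/\tau$ and be odd if $\chi=0$. It may depend on $n$, on the first $s_n$ observations and on $\cA_5\cup\cA_6$. Then $\hat a-a_\tau$, $\hat v-v_\tau$ and $\max_{t\in\cT}|\hat\sigma_t-\sigma_t|$ are $o_P(1)$, and
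\[
\frac{\Psi_n(\beta_{0,j_0})}{\sqrt N}=\frac1{\sqrt N}\sum_{t\in\cT}w_t(\bX_{t+1})\{g_\tau(\varepsilon_{t+1})-\mu_\tau\}+O_P(R_n).
\]
\end{lemma}

\begin{proof}
\emph{The weights.} Fix $\cM$ with $|\cM|\le\kappa_n$. The vector $\bV=(X_{j_0},\bW_\cM^T)^T$ is sub-Gaussian and has dimension at most $k$. The eigenvalues of $\E\bV\bV^T$ lie in $[c,C]$. For $\chi=1$ the lower bound follows from
\[
\E(b+\bu^T\bX)^2\ge\gamma\|\bu\|_2^2+(b+\bu^T\E\bX)^2,\qquad\|\E\bX\|_2\le C .
\]
Hence $c\le\sigma_\cM\le C$, $\|\bom_\cM\|_2\le C$ and $\|w_\cM\|_{P,8}\le C$.

For $l=3,4$, let $\cE_l$ be the event $\|(\Pn_l-P)\bV\bV^T\|_2\le Cr$. By (F1), each fails with probability at most $2e^{-k}$. On $\cE_3$, the normal equations give $\|\widehat\bom_\cM-\bom_\cM\|_2\le Cr$. On $\cE_3\cap\cE_4$, the centering constant in $\widehat Z_\cM$ is $O(r)$, because $\chi\,\E Z_\cM=0$. So the coefficients of $\widehat Z_\cM$ and $Z_\cM$, as linear forms in $\bV$, differ by $O(r)$ in norm, and $|\hat\sigma_\cM-\sigma_\cM|\le Cr$.

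Define $(w_\cM^\circ,\sigma_\cM^\circ)$ to be $(\hat w_\cM,\hat\sigma_\cM)$ on $\cE_3\cap\cE_4$ and $(w_\cM,\sigma_\cM)$ otherwise. Then
\begin{equation}\label{weights}
\|w_\cM^\circ-w_\cM\|_{P,8}+|\sigma_\cM^\circ-\sigma_\cM|\le Cr,\qquad\chi\,\E(Pw_\cM^\circ)^2\le C/m .
\end{equation}
For the second bound, let $\chi=1$. Then $Pw_\cM=0$ and $P\widehat Z_\cM=(P-\Pn_4)(X_{j_0}-\widehat\bom_\cM^T\bW_\cM)$. Given $\cA_3$, the latter has second moment at most $C/m$ on $\cE_3$.

\emph{A replacement.} Each $\Mh t$ is independent of the six blocks. Condition on it, use Proposition \ref{prop:init}(a), and take a union bound over $t$. Outside an event of probability $o(1)+Cnme^{-k}=o(1)$,
\[
\bbt_t=\bbeta_0+\bzeta_t,\qquad(\hat w_t,\hat\sigma_t)=(w_t^\circ,\sigma_t^\circ)\qquad\text{for all }t\in\cT .
\]
We may therefore make these substitutions everywhere, including in $\hat\varepsilon$. The claim on $\hat\sigma_t$ follows from \eqref{weights}.

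\emph{The constants.} On the real line, $|g_\tau^{(j)}|\le C\tau^{-1-j}$ for $j\le2$. Moreover, $\hat\varepsilon-\varepsilon=-\bX^T\re\bzeta_{s_n}$, and $\cA_4$ is independent of $(g,\bzeta_{s_n})$. Replace $\hat\varepsilon$ by $\varepsilon$ using these Lipschitz bounds, and then bound the variance of the resulting averages. Since $m^{-1/2}\le r$, we obtain
\begin{equation}\label{consts}
\E(\hat\mu-\mu_\tau)^2+\E(\hat a-a_\tau)^2+\E(\hat v-v_\tau)^2\le C\tau^{-6}r^2\to0 .
\end{equation}
If $\chi=0$, then $\hat\mu=\mu_\tau=0$ by symmetry. In all cases $|\hat a|+|a_\tau|\le C\tau^{-2}$.

\emph{The remainder.} It remains to bound $N^{-1/2}\re\sum_tD_t$, where
\begin{align*}
D_t={}&w_t^\circ(\bX_{t+1})\{g_\tau(\varepsilon_{t+1}-\bX_{t+1}^T\bzeta_t)-\hat\mu\}+\hat a\sigma_t^\circ\zeta_{t,j_0}\\
&-w_t(\bX_{t+1})\{g_\tau(\varepsilon_{t+1})-\mu_\tau\}.
\end{align*}
Let $\cG_t$ be generated by the first $t$ observations and the six blocks. Then $D_t$ is $\cG_{t+1}$-measurable, and observation $t+1$ is independent of $\cG_t$. By \eqref{cauchy},
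\[
|g_\tau(\varepsilon-u)-g_\tau(\varepsilon)|\le C\tau^{-2}|u|e^{|u|^2/\tau^2}.
\]
With \eqref{expmom}, \eqref{weights} and \eqref{consts}, this gives $\E|D_t|^2\le C\tau^{-6}r^2$. Martingale differences are orthogonal, so
\[
N^{-1/2}\sum_t\{D_t-\E(D_t\mid\cG_t)\}=O_P(\tau^{-3}r)=O_P(R_n).
\]

Let $Q_t$ be the function in Proposition \ref{prop:bias} with $w=w_t^\circ$. Let $\boldsymbol e_{j_0}$ be the $j_0$th coordinate vector, and put $\bd_t=\sigma_t^\circ\boldsymbol e_{j_0}-P(w_t^\circ\bX_{S_t})$, where $S_t=\Mh t\cup\{j_0\}$. Then
\begin{equation}\label{drift}
\E(D_t\mid\cG_t)=Q_t(\bzeta_t)+a_\tau\bd_t^T\bzeta_t+(\hat a-a_\tau)\sigma_t^\circ\zeta_{t,j_0}+(\mu_\tau-\hat\mu)Pw_t^\circ .
\end{equation}
The population normal equations give $P(w_t\bX_{S_t})=\sigma_t\boldsymbol e_{j_0}$. Hence $\|\bd_t\|_2\le Cr$ by \eqref{tensor} and \eqref{weights}.

Now condition on the first $t$ observations and on $\cA_3,\dots,\cA_6$. This fixes $S_t$, $g$, $w_t^\circ$ and $\bd_t$, while $\bzeta_t$ has the law described in Proposition \ref{prop:init}. Proposition \ref{prop:bias} with $B=1/\tau$ gives $\E|Q_t(\bzeta_t)|\le C\tau^{-6}\sqrt k/m$. Since $\bzeta_t$ has conditional mean zero, \eqref{poinc} for linear maps gives
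\[
\E|\bd_t^T\bzeta_t|^2\le Cr^2/m,\qquad\E|\zeta_{t,j_0}|^2\le C/m .
\]
By \eqref{weights}, \eqref{consts} and the Cauchy--Schwarz inequality, each of the last three terms in \eqref{drift} has expected modulus at most $C\tau^{-3}r/\sqrt m\le C\tau^{-3}\sqrt k/m$. Therefore
\[
\E\Big|N^{-1/2}\sum_t\E(D_t\mid\cG_t)\Big|\le C\sqrt n\,\tau^{-6}\sqrt k/m=CR_n .
\]
This last step uses only the triangle inequality, so the dependence among the $\bzeta_t$ is immaterial.
\end{proof}

\begin{lemma}\label{lem:clt}
In the setting of Lemma \ref{lem:exp}, suppose that $\|g_\tau-g_*\|_{L^2(F)}\to0$ and $a_\tau\to a_*\ne0$ in probability. Here $a_*$ and $g_*\in L^2(F)$ are fixed, and $v_*=\Var g_*(\varepsilon)>0$. Then
\[
\sqrt n\,\widehat\Gamma_n(\hat\beta_{j_0}-\beta_{0,j_0})\stackrel d\to N(0,1),\qquad\widehat\Gamma_n=|a_*|v_*^{-1/2}\bar\sigma_n+o_P(1).
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:exp} gives $\hat a\to a_*$ and $\hat v\to v_*$ in probability, and hence the claim on $\widehat\Gamma_n$. Since $\Psi_n$ is affine,
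\[
\sqrt n\,\widehat\Gamma_n(\hat\beta_{j_0}-\beta_{0,j_0})=\operatorname{sign}(\hat a)\,\Psi_n(\beta_{0,j_0})/\sqrt{N\hat v}.
\]
In the expansion of Lemma \ref{lem:exp}, replace $g_\tau-\mu_\tau$ by $g_*-\int g_*\,dF$. Given $\cG_{s_n}$, the error is a normalized martingale sum with second moment at most $\|g_\tau-g_*\|_{L^2(F)}^2$, so it is $o_P(1)$.

The resulting summands $w_t(\bX_{t+1})\{g_*(\varepsilon_{t+1})-\int g_*\,dF\}$ are martingale differences with conditional variance exactly $v_*$. Their squares are uniformly integrable: the two factors are independent, the first has bounded eighth moment, and the second has a fixed law in $L^2$. Thus Lindeberg's condition holds. The martingale central limit theorem \citep[Corollary 3.1, with a constant limiting variance]{HH} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For large $n$ we have $|g|\le1/\tau$. At every continuity point of $g$, $g_\tau\to g$. Bounded convergence gives $g_\tau\to g$ in $L^2(F)$. With $\xi\sim N(0,1)$,
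\[
a_\tau=(h*\varphi_\tau)'(0)=\E\Big\{\xi\,\frac{h(\tau\xi)-h(0)}\tau\Big\}.
\]
The function $h$ is bounded and differentiable at zero, so $|h(z)-h(0)|/|z|$ is bounded. Dominated convergence gives $a_\tau\to a$. Now apply Lemma \ref{lem:clt} with $g_*=g$.\qed

\subsection{Proof of Theorem \ref{thm:adapt}}

Let $g_*=-f'/f$ on $\{f>0\}$ and $g_*=0$ elsewhere. Finite Fisher information implies that $f'$ is integrable and that $f$ vanishes at infinity. Thus $\int g_*\,dF=0$ and $\int g_*^2\,dF=I(f)>0$. For $g\in\mathcal C_n$, integration by parts gives $\int g_\tau'\,dF=\int g_\tau g_*\,dF$. With $K_g=g_\tau^2-2g_\tau'$, it follows that
\begin{equation}\label{risk}
\int K_g\,dF=\|g_\tau-g_*\|_{L^2(F)}^2-I(f).
\end{equation}

Every $g\in\mathcal C_n$ satisfies $|g|\le\tau^{-1}$ and $\int|g|\le2\tau^{-2}$. Since $\int|\varphi_\tau^{(j)}|\le C\tau^{-j}$ for $j\le2$, we get $\sup|K_g'|\le C\tau^{-3}$ and $\int|K_g'|\le C\tau^{-4}$ on the real line. Let $\widehat F$ be the empirical distribution function of the true errors in $\cA_6$. The Lipschitz bound and another integration by parts give
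\[
\sup_{g\in\mathcal C_n}\Big|\Pn_6K_g(\check\varepsilon)-\int K_g\,dF\Big|\le C\tau^{-3}\Pn_6|\check\varepsilon-\varepsilon|+C\tau^{-4}\sup_y|\widehat F(y)-F(y)| .
\]
By Proposition \ref{prop:init}(a) and Assumption 2(a), $\|\bb^{(5)}_{s_n}-\bbeta_0\|_2\le r$ with probability tending to one. This fit is independent of $\cA_6$, so $\Pn_6|\check\varepsilon-\varepsilon|=O_P(r)$. By (F2), $\sup|\widehat F-F|=O_P(r)$. The right side above is therefore $O_P(\tau^{-4}r)=o_P(1)$. By \eqref{match} and \eqref{risk},
\[
\|\hat g_\tau-g_*\|_{L^2(F)}^2\le\inf_{g\in\mathcal C_n}\|g_\tau-g_*\|_{L^2(F)}^2+o_P(1).
\]

The infimum tends to zero. Indeed, $g_*$ can be approximated in $L^2(F)$ by a compactly supported Lipschitz function $g_0$. If $\chi=0$, then $g_*$ is odd, and $g_0$ can be taken odd. The linear interpolant of $g_0$ on $\tau\mathbb Z$ belongs to $\mathcal C_n$ for large $n$, and its smoothed version converges uniformly to $g_0$.

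Thus $\hat g_\tau\to g_*$ in $L^2(F)$ in probability, and $a_\tau=\int\hat g_\tau g_*\,dF\to I(f)$ in probability. Lemma \ref{lem:clt} applies with $a_*=v_*=I(f)$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Write $\Aff(\Pi,\Pi')=\int\sqrt{d\Pi\,d\Pi'}$ for the Hellinger affinity. It cannot decrease when a measurable map is applied to the data. A location family with finite Fisher information is differentiable in quadratic mean \citep[Example 7.8]{vdV}, so
\begin{equation}\label{dqm}
\int\sqrt{f(y)f(y-u)}\,dy=1-I(f)u^2/8+o(u^2)\qquad(u\to0).
\end{equation}

Let $\boldsymbol D$ be column $j_0$ of the design matrix, and let $\mathbf W$ consist of the other columns. Write the least squares decomposition as $\boldsymbol D=\mathbf W\widehat\bom+\bz$. The inverse Wishart mean gives $\E\|\widehat\bom\|_2^2=(p-1)/(n-p)=O(1)$. The variable $\|\bz\|_2^2$ is chi-squared with $n-p+1$ degrees of freedom. Given $\mathbf W$, each $z_i$ is centered normal with variance at most one. Hence, in probability,
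\begin{equation}\label{resid}
\|\bz\|_2^2/n\to1-\nu,\qquad\max_i|z_i|/\sqrt n\to0 .
\end{equation}

Draw the nuisance coefficients $\bth\sim N(\mathbf0,\mathbf I_{p-1})$ independently of the design and the errors. Let $\Pi_0$ and $\Pi_1$ be the resulting laws of the data when $\beta_{0,j_0}=0$ and $\beta_{0,j_0}=n^{-1/2}$. Under $\Pi_1$ the response vector is
\[
\mathbf W(\bth+\widehat\bom/\sqrt n)+\bz/\sqrt n+\boldsymbol\varepsilon .
\]
Let $\Pi_1'$ be the law obtained by deleting the term $\widehat\bom/\sqrt n$. Conditioning on the design and comparing the two Gaussian laws shows that the total variation distance between $\Pi_1$ and $\Pi_1'$ is at most $\E\|\widehat\bom\|_2/\sqrt n\to0$. So $\Aff(\Pi_0,\Pi_1)=\Aff(\Pi_0,\Pi_1')+o(1)$. Adjoining $\bth$ to the data can only reduce the affinity. By \eqref{dqm}, \eqref{resid} and bounded convergence,
\[
\Aff(\Pi_0,\Pi_1')\ge\E\prod_{i=1}^n\int\sqrt{f(y)f(y-z_i/\sqrt n)}\,dy\to e^{-(1-\nu)I(f)/8}.
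\]

On the other hand, convergence along every sequence $\bbeta_0$ is uniform convergence in $\bbeta_0$. Hence $\sqrt n\,T_n$ tends in law to $N(0,V)$ under $\Pi_0$ and to $N(1,V)$ under $\Pi_1$. For any finite partition of $\mathbb R$ into intervals $J$,
\[
\limsup_n\Aff(\Pi_0,\Pi_1)\le\sum_J\{N(0,V)(J)\,N(1,V)(J)\}^{1/2}.
\]
The infimum of the right side over such partitions is the affinity of the two normal laws, which equals $e^{-1/(8V)}$. Thus $1/V\le(1-\nu)I(f)$.\qed

\end{document}
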